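# A NORMAL MIXTURE PROOF OF WAHBA'S LOWER BOUND FOR DENSITY ESTIMATION AT A POINT

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F$ be the class of probability densities on the line whose $m$th derivative has $\mathscr L_p$ norm at most $M$, where $m\ge1$ is an integer, $1\le p\le\infty$ and $M>0$. Put $\phi(m,p)=(2m-2/p)/(2m+1-2/p)$. Wahba proved that, for every $\varepsilon>0$, no estimate of the density at a point from $n$ independent observations has squared error of smaller order than $n^{-\phi(m,p+\varepsilon)}$ uniformly over $\mathscr F$. A short proof is given in which a normal density is mixed with a contracted copy of itself. No perturbing function has to be constructed, and the only statistical tool is the Cauchy–Schwarz inequality. The proof also gives the known sharper form with $\varepsilon=0$. This holds for the mean square error at every sample size, with an explicit constant, and for the error in probability unless $m=p=1$.

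*Key words and phrases.* Density estimation, minimax lower bounds, normal mixtures.

**1. Introduction.** Fix an integer $m\ge1$, an exponent $1\le p\le\infty$ and a number $M>0$. Let $W_p^{(m)}(M)$ consist of the functions $f$ on the line for which $f,f',\dots,f^{(m-1)}$ are absolutely continuous and $\|f^{(m)}\|_p\le M$. Write $\mathscr F$ for the set of probability densities in $W_p^{(m)}(M)$. With $1/\infty=0$, put

$$s=m-1/p,\qquad \phi=\phi(m,p)=\frac{2s}{2s+1}. \tag{1.1}$$

Thus $\phi>0$ except when $m=p=1$. An estimate of $f(0)$ is a measurable function $\gamma_n$ of $n$ independent observations $X_1,\dots,X_n$ from $f$. Any other point can be moved to $0$ by translation.

The main theorem of Wahba [13] says that the squared error of $\gamma_n$ cannot be of smaller order than $n^{-\phi(m,p+\varepsilon)}$ uniformly over $\mathscr F$, for any $\varepsilon>0$. Her proof adapts that of Farrell [6], and perturbs a locally constant density by a function obtained through repeated integration of a cusp. The $\varepsilon$ is needed to put this function in the Sobolev space.

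Later work on these rates includes Stone [10] and Donoho and Liu [4]. The latter treat local $\mathscr L_p$ constraints on a derivative and obtain nearly exact constants, so the removal of $\varepsilon$ is not new. The simplest earlier proof known to us is the two-point argument of Farrell and Le Cam [7] in its textbook form (Tsybakov [11], Chapter 2). It compares a wide normal density $f_0$ with

$$f_0(x)+h^sH(x/h). \tag{1.2}$$

Recent versions, for Hölder densities under privacy or contamination, are in [9, Theorem 3.3] and [3, Theorem C.3]. Before a testing inequality can be applied to (1.2), three things have to be done.

(i) A smooth function $H$, usually of compact support, is constructed with $\int H=0$, $H(0)\ne0$ and small enough norm.

(ii) Since $H$ changes sign, $h$ or $H$ is restricted so that (1.2) is nonnegative.

(iii) The density $f_0$ is bounded below on the support of the perturbation, in order to control the divergence between the two densities.

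This note removes all three steps, by replacing (1.2) with

$$(1-w)f_0(x)+\frac wh f_0(x/h),\qquad w=h^{s+1},\quad 0<h<1. \tag{1.3}$$

There is no $H$ to construct. The function (1.3) is a density for every such $h$ because it is a mixture. The divergence is controlled by the inequality $f_0(x/h)\le f_0(x)$. Section 2 contains the whole proof, which quotes no result from the literature. Section 3, which the proof does not use, shows that the bound is attained.

The ingredients have earlier sources. Comparing two densities by the Cauchy–Schwarz inequality is Farrell's method, and its use for mean square error is in the manner of Brown and Low [2]. The wide normal density is taken from the textbook proof. Reading the exponent from a scaling law is the theme of Donoho and Low [5]. Moving a functional by a small admixture goes back at least to Bahadur and Savage [1], and (1.3) is a contaminated normal density in the sense of Tukey [12]. Our contribution is the observation that this particular pair proves the theorem. We know of no earlier use of it for this purpose.

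**2. Wahba's theorem by way of a normal mixture.** The result to be proved is the following. When $p=\infty$, we read $p+\varepsilon$ as $\infty$.

THEOREM 2.1 (Wahba [13], Theorem 2.2). *Let $\gamma_n$ be estimates and $a_n\ge0$ be numbers such that*

$$\theta_n=\sup_{f\in\mathscr F}P_f\big(|\gamma_n-f(0)|>a_n\big)\to0. \tag{2.1}$$

*Then $n^{\phi(m,p+\varepsilon)}a_n^2\to\infty$ for every $\varepsilon>0$.*

We obtain it together with its sharper form.

THEOREM 2.2. *Under* (2.1), *$n^{\phi(m,p)}a_n^2\to\infty$ unless $m=p=1$.*

PROOF OF THEOREMS 2.1 AND 2.2. Replacing a function $f(x)$ by $h^{-1}f(x/h)$ multiplies $\|f^{(m)}\|_p$ by $h^{-s-1}$. Hence there is a normal density $f_0$ with mean zero and $\|f_0^{(m)}\|_p=M/2$. Put $c=f_0(0)$. For $0<h<1$, let $f_1$ be the mixture (1.3). Then $f_0,f_1\in\mathscr F$, since

$$\|f_1^{(m)}\|_p\le(1-w)\frac M2+wh^{-s-1}\frac M2\le M,$$

and

$$\Delta=f_1(0)-f_0(0)=c(1-h)h^s. \tag{2.2}$$

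Write $P_j$ and $E_j$ for probability and expectation under $f_j$. The ratio $r(x)=h^{-1}f_0(x/h)/f_0(x)$ lies between $0$ and $1/h$, and $E_0r=1$. Hence $E_0r^2\le1/h$. Since $f_1/f_0=1+w(r-1)$,

$$E_0(f_1/f_0)^2=1+w^2\operatorname{Var}_0r\le1+w^2/h=1+h^{2s+1}.$$

By the Cauchy–Schwarz inequality and independence, every statistic $Z\ge0$ therefore satisfies

$$(E_1Z)^2=\Big(E_0\Big[Z\prod_{i=1}^n\frac{f_1(X_i)}{f_0(X_i)}\Big]\Big)^2\le\exp(nh^{2s+1})\,E_0Z^2. \tag{2.3}$$

Fix $t>0$, and for $n>t$ take $h=(t/n)^{1/(2s+1)}$. If $2a_n<\Delta$, the event $A=\{|\gamma_n-f_1(0)|\le a_n\}$ has $P_1(A)\ge1-\theta_n$ and $P_0(A)\le\theta_n$. Taking $Z=1_A$ in (2.3) then gives $(1-\theta_n)^2\le e^t\theta_n$, which is false for all large $n$. So $2a_n\ge\Delta$ for all large $n$. As $h\to0$ and $h^{2s}=(t/n)^\phi$, it follows from (2.2) that

$$\liminf_{n\to\infty}\,n^{\phi}a_n^2\ge c^2t^{\phi}/4. \tag{2.4}$$

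If $\phi>0$, letting $t\to\infty$ proves Theorem 2.2, and also Theorem 2.1 because $\phi(m,p+\varepsilon)\ge\phi$. If $\phi=0$, then (2.4) keeps $a_n$ away from zero for large $n$, and Theorem 2.1 follows because $\phi(1,1+\varepsilon)>0$. ∎

The same pair of densities gives the mean square version.

COROLLARY. *For all $m,p,M$ as in Section* 1, *every $n\ge1$ and every estimate $\gamma_n$,*

$$\sup_{f\in\mathscr F}E_f(\gamma_n-f(0))^2\ge D_0\,n^{-\phi(m,p)},\qquad D_0=\frac{c^2}{9\cdot4^{s+1}}. \tag{2.5}$$

PROOF OF COROLLARY. Call the supremum $R$, and take $h=\frac12n^{-1/(2s+1)}$. Then $\exp(nh^{2s+1})\le e^{1/2}<4$. By (2.2), the triangle inequality, and (2.3) with $Z=|\gamma_n-f_0(0)|$,

$$c\,2^{-s-1}n^{-\phi/2}\le\Delta\le E_1|\gamma_n-f_1(0)|+E_1|\gamma_n-f_0(0)|\le R^{1/2}+2R^{1/2}.$$

Squaring gives (2.5). ∎

If $\varphi$ is the standard normal density, the constant $c$ equals $(2\pi)^{-1/2}\big(M/(2\|\varphi^{(m)}\|_p)\big)^{1/(s+1)}$. When the supremum in (2.5) is written as $b_nn^{-\phi(m,p+\varepsilon)}$, the corollary in [13] asserts that $b_n$ exceeds a positive constant for infinitely many $n$. By (2.5), $b_n\ge D_0$ for every $n$.

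**3. Convergence properties of a kernel estimate.** To show that Section 2 loses nothing in rate, we recall the classical calculation for the kernel method (Parzen [8]; Wahba [13], Section 4). We include the uniform bound on $\mathscr F$ that is stated without proof in [13]. The other estimates studied there are not treated here.

The Gram matrix of $1,y,\dots,y^{m-1}$ on $[-1,1]$ is nonsingular. So there is a function $K$, polynomial on $[-1,1]$ and zero elsewhere, with $\int K=1$ and $\int y^jK(y)\,dy=0$ for $1\le j<m$. Put $\kappa=\sup|K|$. For $f\in\mathscr F$, Taylor's formula and Hölder's inequality give

$$\Big|f(x+y)-\sum_{j=0}^{m-1}f^{(j)}(x)\frac{y^j}{j!}\Big|\le|y|^{m-1}\Big|\int_x^{x+y}|f^{(m)}(u)|\,du\Big|\le M|y|^s.$$

Consequently, for all $x$ and all $h>0$,

$$\Big|\int K(y)f(x+hy)\,dy-f(x)\Big|\le2\kappa Mh^s. \tag{3.1}$$

When $h=1$ the integral is at most $\kappa$, because $f$ is a density. Thus

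$$\sup_xf(x)\le\Lambda=\kappa(1+2M). \tag{3.2}$$

Now let

$$\hat f_n(0)=\frac1{nh}\sum_{i=1}^nK(X_i/h),\qquad h=n^{-1/(2s+1)}. \tag{3.3}$$

Its squared bias is at most $4\kappa^2M^2h^{2s}$ by (3.1), and its variance is at most $2\kappa^2\Lambda/(nh)$ by (3.2). Both $h^{2s}$ and $1/(nh)$ equal $n^{-\phi}$. This proves

THEOREM 3.1. *For all $m,p,M$ as in Section* 1 *and every $n\ge1$, the estimate* (3.3) *satisfies*

$$\sup_{f\in\mathscr F}E_f(\hat f_n(0)-f(0))^2\le D_1n^{-\phi(m,p)},\qquad D_1=4\kappa^2M^2+2\kappa^2\Lambda.$$

By Chebyshev's inequality, (2.1) holds for this estimate whenever $n^\phi a_n^2\to\infty$. Apart from the case $m=p=1$, the condition in Theorem 2.2 is therefore necessary and sufficient for some sequence of estimates to satisfy (2.1). That case must be excluded from Theorem 2.2, since there $\phi=0$, while $\gamma_n=0$ and $a_n=\Lambda$ satisfy (2.1).

**4. Concluding remark.** Both densities in Section 2 are symmetric, unimodal and analytic. The lower bounds thus remain true, with the same constant $D_0$, when $\mathscr F$ is restricted to densities with these properties. We do not claim that $D_0$ is best possible.

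The proof used only that $\|f^{(m)}\|_p$ is a seminorm, finite and positive at normal densities, which is multiplied by $h^{-s-1}$ when $f(x)$ is replaced by $h^{-1}f(x/h)$. The Hölder seminorm of order $\alpha\in(0,1]$ of $f^{(k)}$ has these properties with $s=k+\alpha$. The same proof therefore gives Theorem 2.2 and the Corollary, with exponent $2s/(2s+1)$, for the corresponding Hölder classes on the line.

## REFERENCES

[1] BAHADUR, R. R. and SAVAGE, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

[2] BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

[3] CHAO, P. and DOBRIBAN, E. (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

[4] DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.* **19** 633–667 and 668–701.

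[5] DONOHO, D. L. and LOW, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* **20** 944–970.

[6] FARRELL, R. H. (1972). On the best obtainable asymptotic rates of convergence in estimation of a density function at a point. *Ann. Math. Statist.* **43** 170–180.

[7] LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

[8] PARZEN, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

[9] SCHLUTTENHOFER, S. and JOHANNES, J. (2022). Adaptive pointwise density estimation under local differential privacy. arXiv:2206.07663.

[10] STONE, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.

[11] TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

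[12] TUKEY, J. W. (1960). A survey of sampling from contaminated distributions. In *Contributions to Probability and Statistics* (I. Olkin et al., eds.) 448–485. Stanford Univ. Press.

[13] WAHBA, G. (1975). Optimal convergence properties of variable knot, kernel, and orthogonal series methods for density estimation. *Ann. Statist.* **3** 15–29.
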